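\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}[1]{\smallskip\noindent\textit{Proof of #1:} }{\hspace*{\fill}$\Box$\medskip}
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bG}{\bar G}
\newcommand{\bW}{\bar W}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{High-dimensional tests for the global minimum variance portfolio without a model for the return distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We test whether a given portfolio is the global minimum variance portfolio (GMVP) when the number of assets $p$ and the sample size $n$ satisfy $p/n\to c$. The observations are independent and identically distributed, but no model is imposed on the dependence between the assets. Standardized portfolio returns need only have bounded densities and bounded moments of order $4+\delta$. We show that a leave-two-out statistic is asymptotically standard normal under the null hypothesis and find its power function. The covariance matrix is any positive definite matrix if $c<1$, and a ridge version covers every finite $c$ under a condition that admits strong factors. For $c<1$ we also prove a central limit theorem for the associated shrinkage intensity under all alternatives. For normal returns it gives back the theorem of Bodnar, Dmytriv, Parolya and Schmid, and the new test has the same local power as theirs. For multivariate $t$ returns their test has asymptotic size one, while the new test keeps its level.
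\end{abstract}

\section{Introduction}

Among the efficient portfolios of Markowitz (1952), the GMVP is the one that can be computed without expected returns. An investor who follows this strategy has to decide from past data whether the weights currently held are still optimal. The decision is difficult when the number of assets is comparable to the number of observations, because the sample covariance matrix is then inconsistent.

Bodnar, Dmytriv, Parolya and Schmid (2019), cited below as BDPS, treated this problem for independent normal returns and $p/n\to c\in(0,1)$. They obtained the limit law of the statistic of Bodnar and Schmid (2008). Their main theorem is the asymptotic normality of the estimated shrinkage intensity of Bodnar, Parolya and Schmid (2018), from which they derived a second test. Bodnar et al.\ (2021) carried the approach over to the expected utility portfolio.

Both statistics of BDPS are functions of a sample multiple correlation coefficient, so the closest results for non-normal data are in the regression literature. Zheng et al.\ (2014) and Li and Hong (2024) proved central limit theorems for this coefficient in independent components models. It is biased for heavy-tailed elliptical data, as are related portfolio quantities (El Karoui, 2010). Hong et al.\ (2025) gave an adjusted statistic that is asymptotically normal in a model covering elliptical laws and independent components. Anatolyev and S{\o}lvsten (2023) allow general regressors and heteroskedasticity, but require a linear conditional mean. For $p>n$, Zhong and Chen (2011) test the coefficients of a linear model, and Hong, Li and Pan (2026) obtain consistent estimators for independent components or log-concave laws with a bounded spectrum. Liu et al.\ (2017, 2026) estimate bilinear forms of an inverse covariance matrix without a structural model, for bounded data and $p=o(n)$.

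The GMVP hypothesis, however, is a statement about covariances only. It implies neither a linear conditional mean nor any symmetry. A market that switches at random between two normal regimes with different correlations is in general outside all of the structural models used above for testing.

This paper removes the structural assumptions in the regime $p/n\to c$. Our conditions on the standardized returns concern one-dimensional projections only, and quadratic forms need not concentrate. We obtain a test with a standard normal null limit, its power function, and a limit theorem for the shrinkage intensity that contains the one of BDPS. No power is lost at the normal distribution. By contrast, sample splitting, the usual way to avoid structural assumptions, costs a constant factor in the signal-to-noise ratio (Kim and Ramdas, 2024).

Several ingredients come from earlier work. The numerator of our statistic is of the second-order type used by Liu et al.\ (2017), averaged over all splits into $2$ and $n-2$ observations. Lemma~\ref{L3} is a variant of the normality criteria of de Jong (1990) and D\"obler and Peccati (2019). The smoothing argument in Lemma~\ref{L1} is related to that of Mourtada (2022). The main new step is to identify the Hoeffding components of every order of the statistic, since no fixed number of them suffices when $c>0$.

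Section II introduces the estimator and Section III contains the limit theorems. Section IV compares them with the normal theory, and Section V summarizes. The proofs are collected in the Appendix.

\section{Estimation of the Relative Loss of a Portfolio}

Let $X_1,\dots,X_n$ be independent copies of a $p$-dimensional return vector $X$ with mean $\mu$ and positive definite covariance matrix $\Sigma$. The GMVP has weights $w_{GMVP}=\Sigma^{-1}\one/\one'\Sigma^{-1}\one$. Let $r$ be a given portfolio with $r'\one=1$ and variance $\sigma^2=r'\Sigma r$, and put $c_n=p/n$. The relative loss of $r$ and, for $p<n$, the shrinkage intensity of Bodnar, Parolya and Schmid (2018) with target $r$ are
\[
R=\sigma^2\,\one'\Sigma^{-1}\one-1,\qquad A_n(R)=\frac{(1-c_n)R}{c_n+(1-c_n)R}.
\]
Both vanish exactly when $r=w_{GMVP}$. All these objects may depend on $n$.

BDPS estimate $R$ by $\hat R_N=(1-c_n)\,r'\hat\Sigma r\;\one'\hat\Sigma^{-1}\one-1$, where $\hat\Sigma$ is the sample covariance matrix. For normal returns and $c\in(0,1)$, their Theorem 2 states that
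\begin{equation}\label{old}
\sqrt n\,\frac{A_n(\hat R_N)-A_n(R)}{B_n}\stackrel d\to\mathcal N(0,1),\qquad
B_n^2=\frac{2c_n^2(1-c_n)(1+R)\{(2-c_n)R+c_n\}}{\{c_n+(1-c_n)R\}^4}.
\end{equation}

We start from another representation of $R$. If $Y=r'(X-\mu)$, then $Y(X-Y\one)$ has mean $\Sigma r-\sigma^2\one$, and
\[
(\Sigma r-\sigma^2\one)'\Sigma^{-1}(\Sigma r-\sigma^2\one)=\sigma^2R .
\]
We estimate the three factors on the left from disjoint observations, apart from the centring. Let $Y_t=r'(X_t-\bar X)$ and $\hat\sigma^2=n^{-1}\sum_tY_t^2$. For a nonrandom $\lambda\ge0$ and $s\ne t$, put
\[
Z_t=\binom{1}{X_t},\quad M_t=Y_t\binom{1}{X_t-Y_t\one},\quad
P_{st}=\Big(\frac1n\sum_{i\ne s,t}Z_iZ_i'+\diag(0,\lambda I_p)\Big)^{-1},\quad
\phi_{st}=M_s'P_{st}M_t .
\]
Write $\langle\cdot\rangle$ for the average over the $n(n-1)$ ordered pairs $s\neq t$. The new estimator is
\begin{equation}\label{Rhat}
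\hat R=\frac{\langle\phi_{st}\rangle}{\hat\sigma^2\hat\tau},\qquad
\hat\tau=\frac{\langle Z_s'P_{st}Z_s\rangle}{p+1}.
\end{equation}
The factor $\hat\tau$ corrects for the inflation of the inverse. By the Woodbury formula, one matrix inversion and $O(n^3)$ operations give all the $\phi_{st}$.

\section{Test Theory for the GMVP under General Return Distributions}

The testing problem is
\[
H_0:\ w_{GMVP}=r\qquad\text{against}\qquad H_1:\ w_{GMVP}\ne r .
\]
Let $\xi=\Sigma^{-1/2}(X-\mu)$ and $p/n\to c\in(0,\infty)$. The constants $K<\infty$, $\delta\in(0,4]$ and $\epsilon\in(0,1)$ below do not depend on $n$.
\begin{itemize}
\item[(A)] For every unit vector $u$, the variable $u'\xi$ has a density bounded by $K$, and $\E|u'\xi|^{4+\delta}\le K$.
\item[(B1)] $c<1$ and $\lambda=0$.
\item[(B2)] $\lambda>0$, all eigenvalues of $\Sigma$ are at least $\lambda/K$, and at most $(1-\epsilon)n$ of them exceed $K\lambda$.
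\end{itemize}
Condition (A) holds for multivariate $t$ laws with a fixed number $\nu>4$ of degrees of freedom and for all log-concave laws. It also holds for mixtures of log-concave laws whose weights are bounded below and whose covariance matrices dominate a fixed multiple of $\Sigma$. Condition (B1) does not restrict $\Sigma$. Condition (B2) allows $p>n$ and up to $(1-\epsilon)n$ factors of any strength.

The limits are best described in standardized coordinates of $\mathbb R^{p+1}$, with basis $e_0,\dots,e_p$. Put
\[
x=\binom1\xi,\quad a=\binom{0}{\sigma\Sigma^{-1/2}\one},\quad b=\binom{0}{\Sigma^{1/2}r/\sigma},\quad
y=b'x,\quad\psi=y(x-ya),\quad\gamma=\E\psi=b-a .
\]
Then $|b|=a'b=1$, $|a|^2=1+R$ and $|\gamma|^2=R$. With $\Lambda=\diag(0,\lambda\Sigma^{-1})$, let
\[
G_{st}=\Big(\frac1n\sum_{i\ne s,t}x_ix_i'+\Lambda\Big)^{-1},\qquad G=G_{12},\qquad\bG=\E G .
\]
The linear map that takes $Z_t$ to $x_t$ shows that $Z_s'P_{st}Z_s=x_s'G_{st}x_s$ and
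\begin{equation}\label{std}
\phi_{st}=\sigma^2\,\hat\psi_s'G_{st}\hat\psi_t,\qquad\hat\psi_t=(y_t-\bar y)\{x_t-(y_t-\bar y)a\}.
\end{equation}
Throughout, $n$ is sufficiently large and $C$ denotes positive constants that do not depend on $n$.

\subsection{A Test Based on Leave-Two-Out Inverses}

The test rejects $H_0$ if
\[
T_n=\frac{\sum_{s\ne t}\phi_{st}}{\big(2\sum_{s\ne t}\phi_{st}^2\big)^{1/2}}
\]
exceeds the standard normal quantile $z_{1-\alpha}$.

\begin{theorem}\label{T1}
Assume (A) and either (B1) or (B2). Let
\[
\theta=\gamma'\bG\gamma,\qquad\Omega=\E\psi\psi',\qquad V=\frac2n\,\E\tr(G\Omega G\Omega).
\]
Then $R/C\le\theta\le CR$ and $1/C\le V\le C(1+R)^2$. If $\sqrt nR$ is bounded, then
\[
T_n-\sqrt n\,\theta/\sqrt V\stackrel d\to\mathcal N(0,1).
\]
In particular, $T_n\stackrel d\to\mathcal N(0,1)$ under $H_0$. If $\sqrt nR\to\infty$, then $T_n\to\infty$ in probability.
\end{theorem}

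Passing to subsequences, we obtain the power function
\begin{equation}\label{power}
P(T_n>z_{1-\alpha})=\Phi\big(\sqrt n\,\theta/\sqrt V-z_{1-\alpha}\big)+o(1).
\end{equation}
The theorem holds along arbitrary sequences of laws. Hence the error in \eqref{power} is uniform over all portfolios and all laws that satisfy the assumptions with given constants.

\subsection{Asymptotic Distribution of the Shrinkage Intensity}

Under a general law, $\hat R$ estimates
\[
R^*=\theta/\tau,\qquad\tau=\tr\bG/(p+1).
\]
To state its variance, let $\bar\omega=(1+x'\bG x/n)^{-1}$ and $D(x)=n\{\E(G\mid x_3=x)-\bG\}$, and define
\begin{align*}
\chi&=\psi-\bar\omega\,xx'\bG\gamma,\qquad\Xi=\Cov(\chi),\\
\ell&=2\gamma'\bG(\psi-ye_0)+\gamma'D\gamma-\theta y^2-R^*\,\frac{x'\bG x+\tr D}{p+1},\\
s_n^2&=\tau^{-2}\Big\{\Var(\ell)+\frac2n\,\E\tr(G\Xi G\Xi)\Big\}.
\end{align*}

\begin{theorem}\label{T2}
Assume (A) and (B1), and let the sequence $R\ge0$ be arbitrary. Then $R/C\le R^*\le CR$, $1/C\le s_n/(1+R)\le C$, and
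\[
\sqrt n\,\frac{\hat R-R^*}{s_n}\stackrel d\to\mathcal N(0,1),\qquad
\sqrt n\,\frac{A_n(\hat R)-A_n(R^*)}{B_n^*}\stackrel d\to\mathcal N(0,1),
\]
where $B_n^*=c_n(1-c_n)s_n/\{c_n+(1-c_n)R^*\}^2$.
\end{theorem}

Thus the centre $A_n(R^*)$ vanishes if and only if $H_0$ holds, whatever the law of the returns.

\subsection{Case of Structured Return Distributions}

Under additional structure, $R^*$ may be identified with $R$.

\begin{theorem}\label{T3}
Assume (A) and (B1).
\begin{itemize}
\item[(i)] If $|\xi|^2/p\to1$ in probability, then $\|\bG-(1-c)^{-1}I\|\to0$ and $R^*=R\{1+o(1)\}$.
\item[(ii)] Suppose that $X$ is elliptical, or that $X=\mu+wMz$, where $M$ is an invertible matrix, $z$ has independent coordinates with mean zero and variance one, and $w$ is a scalar independent of $z$ with $\E w^2=1$. Then $R^*=R\{1+O(n^{-1/2-\delta/8})\}$. Hence the limits in Theorem~\ref{T2} hold with the centres $R$ and $A_n(R)$.
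\end{itemize}
\end{theorem}

\section{Comparison with the Normal Theory}

The shrinkage test of BDPS rejects if $\sqrt nA_n(\hat R_N)>z_{1-\alpha}\sqrt{2(1-c)/c}$. The next result compares it with the new procedure.

\begin{theorem}\label{T4}
Assume (B1).
\begin{itemize}
\item[(i)] For normal returns, $\hat R-\hat R_N=o_P\{(1+R)/\sqrt n\}$ and $B_n^*/B_n\to1$. If $\sqrt nR\to h<\infty$, the power of both tests tends to $\Phi\big(h\sqrt{(1-c)/(2c)}-z_{1-\alpha}\big)$.
\item[(ii)] For multivariate $t$ returns with fixed $\nu>4$ that satisfy $H_0$, the rejection probability of the test of BDPS tends to one, and that of $T_n$ tends to $\alpha$.
\end{itemize}
\end{theorem}

By part (i), \eqref{old} is a special case of Theorems~\ref{T2} and~\ref{T3}. The common local power is that of the multiple correlation test, which is uniformly most powerful invariant for normal data (Anderson, 2003, Section 4.4). Part (ii) reflects the bias found by El Karoui (2010) and Hong et al.\ (2025). It shows that \eqref{old} cannot be extended to (A) without changing the estimator.

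\section{Summary}

The GMVP hypothesis can be tested for $p$ proportional to $n$ without a model for the dependence between the assets, and without loss of power at the normal distribution. The estimated shrinkage intensity is asymptotically normal in the same generality.

The results have three limits. Under a fixed alternative the centre is $R^*$, which we identify with $R$ to order $o(n^{-1/2})$ only for the laws of Theorem~\ref{T3}(ii). We give no estimator of $s_n$ under fixed non-normal alternatives, although the test does not need one. Finally, we use independence over time, and the density bound in (A) excludes discrete laws.

\section*{Appendix}

We assume (A) and either (B1) or (B2). Put $q=2+\delta/2\in(2,4]$. Then $\E xx'=I$ and $\E|u'x|^{2q}\le C$ for unit vectors $u$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_k$ for the $L^k$ norm. Constants may depend on fixed integers such as $k$ and $m$.

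A \emph{deleted inverse} is a matrix $H=(n^{-1}\sum x_ix_i'+\Lambda)^{-1}$ in which the sum omits a fixed number $j\ge0$ of the observations. For positive definite $H$, let
\[
\omega_H(x)=(1+x'Hx/n)^{-1},\qquad W_H(x)=\omega_H(x)\,xx',\qquad\bW=W_{\bG}.
\]
We often use the inequality
\begin{equation}\label{om}
\omega_H(x)\,|Hx|^2/n\le\|H\| .
\end{equation}

\begin{lemma}\label{L1}
A deleted inverse $H$ exists almost surely, $\E\|H\|^k\le C$ for each fixed $k$, and $\E H\succeq(1+K)^{-1}I$.
\end{lemma}

\begin{pf}{Lemma \ref{L1}}
Under (B1), let $F=\mathbb R^p$ and $\epsilon=(1-c)/2$. Under (B2), let $F$ be spanned by the eigenvectors of $\Sigma$ with eigenvalue above $K\lambda$, or be any line if there are none. In both cases $1\le d=\dim F\le(1-\epsilon)n$. Put $\eta=\epsilon/8$ and $N=\lceil(1-\eta)n\rceil$. For $t>0$ below a small constant, put $L=t^{-\eta}$ and $s=3tL$.

We have $P\{|x|^2>L^2(p+1)\}\le L^{-2}$. So, outside an event of probability at most $2^nt^{\eta^2n}$, there is a set $J$ of $N$ retained observations with $|x_i|^2\le L^2(p+1)$. Suppose also that $S=n^{-1}\sum x_ix_i'+\Lambda$ satisfies $v'Sv\le t^2$ for a unit vector $v$. If $u$ is uniform on the unit ball $B_{p+1}$, the mean over $u$ of $n^{-1}\sum_J(u'x_i)^2$ is at most $L^2$. Hence at least half of the points $\beta$ of $v+tB_{p+1}$ satisfy
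\begin{equation}\label{small}
\sum_{i\in J}(\beta'x_i)^2\le ns^2 .
\end{equation}
Since $v'\Lambda v\le t^2$, all these points lie in the nonrandom set
\[
\Theta=\{\beta=(\beta_0,\beta_1')':\ 1/2\le|\beta|\le2,\ |\mathrm{proj}_{F^\perp}\beta_1|\le Ct\}.
\]

Fix $J$ and $\beta\in\Theta$, and let $\rho=|\beta_1|>0$. By the density bound, \eqref{small} has probability at most $(Cs/\rho)^N$. It also has probability at most $(C\rho)^N$. This is trivial if $\rho\ge1/4$. Otherwise $|\beta_0|\ge1/4$, so \eqref{small} forces $|\beta_1'\xi_i|\ge1/8$ for at least $N/2$ indices, and Chebyshev's inequality applies. A weighted geometric mean of the two bounds is $C^ns^{(N+d-1)/2}\rho^{-(d-1)}$.

Polar coordinates in $F$ and the inclusion $[-1,1]\times B_d\times B_{p-d}\subset\sqrt3B_{p+1}$ give
\[
\int_\Theta|\beta_1|^{-(d-1)}\,d\beta\le C^nt^{p-d}\operatorname{vol}(B_{p+1}).
\]
Apply Markov's inequality to the volume of the set of $\beta\in\Theta$ satisfying \eqref{small}, and sum over $J$. This yields
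\[
P\{\lambda_{\min}(S)\le t^2\}\le2^nt^{\eta^2n}+C^nt^{(1-\eta)(N+d-1)/2-d-1}\le(Ct^{\eta^2})^n,
\]
because the second exponent is at least $(N-d)/2-\eta n-2\ge\epsilon n/4$. The first two claims follow. The last follows from $\E S^{-1}\succeq(\E S)^{-1}$ and $\Lambda\preceq KI$.
\end{pf}

The next lemma shows that a mixed difference of the inverse is, to leading order, a sum over paths.

\begin{lemma}\label{L2}
Let $H$ be a nonrandom positive definite matrix, $h=1+\|H\|$, $m\ge1$, and let $u,v$ be unit vectors. Put $W_i=W_H(x_i)$,
\[
H_J=\Big(H^{-1}+\frac1n\sum_{i\in J}x_ix_i'\Big)^{-1},\qquad\Delta_m=\sum_{J\subset\{1,\dots,m\}}(-1)^{m-|J|}H_J .
\]
Then, with $\pi$ running over the permutations of $1,\dots,m$,
\[
n^{(m+1)/2}u'\Delta_mv=(-1)^m\sum_\pi n^{-(m-1)/2}\,u'HW_{\pi(1)}H\cdots W_{\pi(m)}Hv+\mathcal E .
\]
Each summand has $L^q$ norm at most $Ch^C$, and $\|\mathcal E\|_2\le Ch^Cn^{-(1/2-1/q)}$. For $m=1$, $\mathcal E=0$.
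\end{lemma}

\begin{pf}{Lemma \ref{L2}}
Write $\omega_i=\omega_H(x_i)$. Let $\rho$ be the matrix with zero diagonal and entries $\rho_{kl}=\sqrt{\omega_k\omega_l}\,x_k'Hx_l/n$, and let $\rho_*=\max|\rho_{kl}|\le1$. The Woodbury formula reads
\begin{equation}\label{wood}
H_J=H-\frac1n\sum_{i,j\in J}\sqrt{\omega_i\omega_j}\,\{(I+\rho_J)^{-1}\}_{ij}\,Hx_ix_j'H,
\end{equation}
where $\rho_J$ is the principal submatrix indexed by $J$.

By \eqref{om}, $\sqrt n|\rho_{kl}|\le|x_k'z_l|$ for a vector $z_l$ that depends only on $x_l$ and has $|z_l|^2\le h$. In particular $\|\rho_*\|_{2q}\le C\sqrt{h/n}$. For a tree $\mathcal T$ on $\{1,\dots,m\}$ and vertices $i,j$, consider
\[
|u'Hx_i|\,|v'Hx_j|\prod_{\{k,l\}\in\mathcal T}\sqrt n\,|\rho_{kl}| .
\]
Root the tree at $i$ and integrate the $q$th power, starting from the leaves. At each step the current variable occurs in at most two linear forms, whose coefficient vectors have length at most $h$. So the $L^q$ norm is at most $Ch^C$. Let $Q$ be the sum of these expressions over $\mathcal T,i,j$. It dominates each summand in the lemma. H\"older's inequality and $\rho_*\le1$ give
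\[
\|\rho_*Q\|_2\le\|Q\|_q\,(\E\rho_*^2)^{1/2-1/q}\le Ch^Cn^{-(1/2-1/q)} .
\]

For $m=1$, \eqref{wood} gives $\mathcal E=0$. Let $m\ge2$. If $\rho_*\le1/(2m)$, expand $(I+\rho_J)^{-1}$ as a sum over walks in $J$. The alternating sum over $J$ keeps exactly the walks that visit every vertex. Those with $m-1$ steps give the main term. A longer walk contains a spanning tree and at least one further step. There are at most $m^{k+1}$ walks with $k$ steps, so $|\mathcal E|\le C\rho_*Q$.

If $\rho_*>1/(2m)$, the main term is itself at most $C\rho_*Q$, and it remains to bound the left-hand side on this event. For $m=2$, we have $\rho_{12}^2\le(1-\omega_1)(1-\omega_2)$ and hence $1-\rho_{12}^2\ge\max(\omega_1,\omega_2)$. It follows that $\sqrt{\omega_i\omega_j}\,|\{(I+\rho)^{-1}-I\}_{ij}|\le|\rho_{12}|$, so the left-hand side is at most $Q\le4\rho_*Q$ in absolute value.

For $m\ge3$ we use induction. By symmetry it suffices to consider the event $|\rho_{12}|>1/(2m)$, which has probability at most $C(h/n)^q$. Given $x_1,x_2$, the matrix $\Delta_m$ is a signed sum of four differences of order $m-2$, with base matrices $H_J\preceq H$, $J\subset\{1,2\}$. Thus the second moment of the left-hand side on this event is at most $Ch^Cn^{m+1}n^{-(m-1)}n^{-q}=Ch^Cn^{2-q}$, which is sufficient.
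\end{pf}

Let $\Pi_m=\prod_{i\le m}(\mathrm{Id}-\E_i)$, where $\E_i$ integrates over $x_i$. This orthogonal projection annihilates every function that does not depend on one of $x_1,\dots,x_m$. Write the Hoeffding decomposition of $G$ as $G=\sum_B\Gamma_{|B|}(x_B)$, where $B$ runs over the subsets of its $n-2$ observations. After relabelling,
\[
\Gamma_0=\bG,\qquad\Gamma_m=\Pi_m\E_H\Delta_m,\qquad D=n\Gamma_1 .
\]
Here $\E_H$ integrates over a deleted inverse $H$ that is independent of $x_1,\dots,x_m$. For unit $u,v$ and fixed $j\ge1$, Lemmas~\ref{L1} and~\ref{L2} give
\[
\sum_m\binom mj\binom{n-2}m\|u'\Gamma_mv\|_2^2=\binom{n-2}j\|\Pi_j\,u'\Delta_jv\|_2^2\le\frac Cn .
\]
Taking $j=1,2,3$, we obtain
\begin{equation}\label{tail}
\sum_{m\ge1}m^3\binom{n-2}m\|u'\Gamma_mv\|_2^2\le\frac Cn .
\end{equation}
Together with the case $m=1$ of Lemma~\ref{L2}, this shows that any deleted inverses $H,\tilde H$ from the same sample satisfy
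\begin{equation}\label{conc}
\|u'(H-\tilde H)v\|_2\le C/n,\qquad\|\E H-\bG\|\le C/n,\qquad\|u'(H-\bG)v\|_2\le C/\sqrt n .
\end{equation}

A centred, symmetric, square-integrable statistic has the Hoeffding decomposition
\[
S=\sum_{m\ge1}n^{-m/2}\sum_{|B|=m}\kappa_m(x_B),\qquad\Var S=\sum_mv_m,\qquad v_m=n^{-m}\binom nm\|\kappa_m\|_2^2,
\]
with symmetric kernels $\kappa_m=\Pi_m\kappa_m$. We call a sequence of such statistics \emph{admissible} if
\begin{itemize}
\item[(a)] for fixed $m$, $\kappa_m$ is the sum of a term bounded in $L^q$ and a term that tends to zero in $L^2$;
\item[(b)] for fixed $1\le j<m$, $\E\{\kappa_mF_1(x_1,\dots,x_j)F_2(x_{j+1},\dots,x_m)\}\to0$ uniformly over $|F_1|,|F_2|\le1$;
\item[(c)] $\sum_{m>M}v_m\le C/M$ for all $M\ge2$.
\end{itemize}
Finite linear combinations with bounded coefficients preserve admissibility.

\begin{lemma}\label{L3}
An admissible sequence has bounded variance. Along any subsequence on which $\Var S\to v\ge0$, it converges in distribution to $\mathcal N(0,v)$.
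\end{lemma}

\begin{pf}{Lemma \ref{L3}}
The variance is bounded by (a) and (c). By (c), we may assume that only a fixed number of orders is present.

Property (b) extends to $\|F_1\|_2=\|F_2\|_2=1$. Indeed, the part on which $|F_1|,|F_2|\le L$ tends to zero for fixed $L$. The rest is at most the $L^2$ norm of $\kappa_m$ on an event of probability at most $2/L^2$, which is small for large $L$ by (a). So $\kappa_m$ has vanishing norm as an integral operator from $j$ variables to $m-j$ variables. Now truncate $\kappa_m$ at $\log n$ and apply $\Pi_m$ again. By (a), this changes the kernels, their operator norms and $S$ by $o(1)$ in the respective norms.

Expand $\E S^k$ into expectations of products of $k$ kernels. A term vanishes if some index occurs only once. The remaining terms in which some index occurs at least three times contribute $O\{n^{-1/2}(\log n)^k\}$ in total. The terms in which every index occurs twice fall into finitely many patterns, each of bounded total weight.

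Suppose that two kernels in a pattern share exactly $j\ge1$ indices and that one of them has order greater than $j$. Integrating out the shared variables gives a function of $L^2$ norm $o(1)$. Every other variable occurs in exactly two factors, so repeated use of the Cauchy--Schwarz inequality shows that the pattern contributes $o(1)$. In the patterns that are left, the kernels are matched in pairs with identical index sets. Their sum is $(k-1)!!\,(\Var S)^{k/2}+o(1)$ for even $k$, and there are none for odd $k$. The method of moments completes the proof.
\end{pf}

A function $f:\mathbb R^{p+1}\to\mathbb R^{p+1}$ is called \emph{regular} if $\|u'f(x)\|_q\le C$ for all unit $u$. Then $|f(x)|/\sqrt n$ is bounded in $L^q$. Write $f_t=f(x_t)$, $\bar f=\E f$, $f^\circ=f-\bar f$ and $\chi_f=f-\bW\bG\bar f$. The function $\chi_f$ is regular as well. Define
\[
U(f,g)=\langle f_s'G_{st}g_t\rangle,\qquad\text{so that}\qquad\E U(f,g)=\bar f'\bG\bar g .
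\]

\begin{lemma}\label{L4}
For regular $f$ and $g$, the sequence $\sqrt n\{U(f,g)-\bar f'\bG\bar g\}$ is admissible. Up to $o(1)$ in $L^2$, its kernels are
\begin{align}
\kappa_1&=\Pi_1(f'\bG\bar g+\bar f'\bG g+\bar f'D\bar g),\label{k1}\\
\kappa_m&=(-1)^mn^{-(m-1)/2}\,\Pi_m\sum_\pi\chi_f(x_{\pi(1)})'\bG\bW(x_{\pi(2)})\bG\cdots\bW(x_{\pi(m-1)})\bG\chi_g(x_{\pi(m)}),\quad m\ge2.\label{km}
\end{align}
If $f=g$ and $\Xi_f=\Cov(\chi_f)$, then
\begin{equation}\label{var}
\sum_{m\ge2}v_m=\frac2n\,\E\tr(G\Xi_fG\Xi_f)+o(1).
\end{equation}
All estimates are uniform over $f,g$ with a given regularity constant.
\end{lemma}

\begin{pf}{Lemma \ref{L4}}
We allow arbitrary sequences $f,g$, which gives the uniformity.

\emph{Step 1: exact kernels.} Insert the decomposition of $G_{st}$ into $(\bar f+f_s^\circ)'G_{st}(\bar g+g_t^\circ)$. This gives
\begin{equation}\label{exact}
\begin{split}
\kappa_m=\frac{n^{(m+1)/2}}{n(n-1)}\Big[&(n-m)(n-m-1)\bar f'\Gamma_m\bar g+(n-m)\sum_{s\le m}\big(f_s^{\circ\prime}\Gamma_{m-1}\bar g+\bar f'\Gamma_{m-1}g_s^\circ\big)\\
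&+\sum_{s\ne t\le m}f_s^{\circ\prime}\Gamma_{m-2}g_t^\circ\Big],
\end{split}
\end{equation}
where each $\Gamma$ is evaluated at the remaining variables. For $m=1$ this yields \eqref{k1} and (a). For $m\ge3$, the triangle inequality gives
\[
\frac{v_m}C\le n\binom{n-2}m\|\bar f'\Gamma_m\bar g\|_2^2
+m\binom{n-2}{m-1}\big(\|f_1^{\circ\prime}\Gamma_{m-1}\bar g\|_2^2+\|\bar f'\Gamma_{m-1}g_1^\circ\|_2^2\big)
+\frac{m^2}n\binom{n-2}{m-2}\|f_1^{\circ\prime}\Gamma_{m-2}g_2^\circ\|_2^2 .
\]
Apply \eqref{tail} conditionally on the outer vectors and use $\E|f|^2+\E|g|^2\le Cn$. We get $\sum_{m\ge3}mv_m\le C$, which implies (c).

\emph{Step 2: paths.} Fix $m\ge2$. Apply Lemma~\ref{L2} to each term of \eqref{exact}, conditionally on $H$ and on the outer vectors. Up to $o(1)$ in $L^2$, $\kappa_m$ is then the sum of the terms $(-1)^m\Pi_m\E_H\mathcal J$, where
\[
\mathcal J=n^{-(m-1)/2}f_*(x_1)'HW_H(x_2)H\cdots W_H(x_{m-1})H\,g_*(x_m).
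\]
The sum runs over all orderings of the variables and the four choices $f_*\in\{f,-W_HH\bar f\}$, $g_*\in\{g,-W_HH\bar g\}$. In each term, $H$ is a deleted inverse independent of $x_1,\dots,x_m$.

Read the path from the left: $z_1=n^{-1/2}Hf_*(x_1)$, $z_i=n^{-1/2}HW_H(x_i)z_{i-1}$ and $\mathcal J=g_*(x_m)'z_{m-1}$. By \eqref{om},
\begin{equation}\label{transfer}
|z_i|\le\|H\|^{1/2}\,|x_i'z_{i-1}| .
\end{equation}
Given $H$, the $L^q$ norms of all $|z_i|$ and of $\mathcal J$ are therefore at most $C(1+\|H\|)^C$. This proves (a). The same bounds hold when the path is read from the right.

Let $|F(x_1,\dots,x_m)|\le1$. Suppose that for some $i$, when the other variables are fixed, $F$ is a function of $x_i$ times a function of $x_{i+1}$. We claim that
\begin{equation}\label{cut}
|\E\,\mathcal JF|\le C/\sqrt n .
\end{equation}
Given $H$ and the other variables, $\mathcal J=n^{-1/2}k(x_i)'H\tilde k(x_{i+1})$. Here $k$ is $f_*$ or $W_Hz_{i-1}$, and $\tilde k$ is its analogue on the right. For $|\varphi|\le1$, we have $|\E_i\,k\varphi|\le\sup_{|u|=1}\E_i|u'k|$. In the two cases this is at most $C(1+\|H\|)$ and $|z_{i-1}|$, respectively. The same applies to $\tilde k$, and integrating the remaining variables proves \eqref{cut}.

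Every partition of the variables into two nonempty groups separates two neighbours on the path. Also, $\Pi_m$ is self-adjoint and maps $F_1F_2$ to a product of the same form bounded by $2^m$. So \eqref{cut} implies (b), and admissibility is proved.

\emph{Step 3: replacing $H$ by $\bG$.} Apply what has been proved to constant $f$ and $g$. By \eqref{conc} and Lemma~\ref{L3}, finitely many variables $\sqrt n\,u_j'(H-\bG)v_j$ with bounded nonrandom $u_j,v_j$ are jointly asymptotically normal with mean zero whenever their covariance matrix converges.

Condition on $x_1,\dots,x_m$. Up to sign, $\mathcal J$ is a product of weights $\omega_H(x_i)$ and factors $L_j=\sqrt n\,u_j'Hv_j$. The vectors $u_j,v_j$ are among $x_i/\sqrt n$, $f_1/\sqrt n$, $g_m/\sqrt n$, $\bar f$ and $\bar g$. Their lengths, the numbers $\sqrt n\,u_j'\bG v_j$ and $\E_H|\mathcal J|^q$ are all $O_P(1)$. By \eqref{conc},
\begin{equation}\label{omconc}
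\E_H\{\omega_H(x)-\bar\omega(x)\}^2\le C|x|^4/n^3 .
\end{equation}

Different factors involve different sets of observations, taken from $\{1\},\{1,2\},\dots,\{m-1,m\},\{m\}$. Of two factors $L_j$ and $L_k$, one therefore contains an observation that occurs nowhere else in the pair. Say that it enters through $u_j$. By \eqref{conc}, $\Cov_H(L_j,L_k)=u_j'z$, where $z$ does not depend on that observation and $|z|\le C|v_j||u_k||v_k|$. Since $\sqrt n\,u_j$ is regular, this covariance is $O_P(n^{-1/2})$.

Choose sets of values of $(x_1,\dots,x_m)$, of probability arbitrarily close to one, on which these $O_P$ bounds and $|x_i|^2=O_P(n)$ hold with fixed constants. Take any sequence of points in these sets. Pass to a subsequence on which the means and variances of the $L_j$ and the numbers $\bar\omega(x_i)$ converge. The $L_j$ then converge jointly to independent normal variables, the weights converge to constants, and $\mathcal J$ is uniformly integrable. Hence $\E_H\mathcal J-\bar{\mathcal J}\to0$, where $\bar{\mathcal J}$ is the path with $\bG$ in place of $H$. This convergence therefore holds in probability and, by the $L^q$ bounds, in $L^2$. Summing over the four choices of ends gives \eqref{km}.

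\emph{Step 4: the variance.} Let $f=g$ and $k=\chi_f-\E\chi_f$, so that $\chi_k=k$. By \eqref{km}, $U(f,f)$ and $U(k,k)$ have the same kernels of order $m\ge2$ up to $o(1)$. For $U(k,k)$, only the last sum in \eqref{exact} is present. We show that its terms for different unordered pairs $\{s,t\}$ are asymptotically orthogonal.

By Steps 2 and 3, the term for $\{s,t\}$ is asymptotically a signed sum of projected paths $\Pi_m\bar{\mathcal J}$ with ends $s$ and $t$. The projection may be dropped. Indeed, the ends are centred, and replacing an inner $\bW$ by $\E\bW\preceq I$ gains a factor $n^{-1/2}$ in the recursion for $z_i$. Take two paths with different pairs of ends. The first has an edge that the second lacks. Truncate each factor $L_j$ of the second path at $\log n$. By the $L^q$ bound, this changes the path by $o(1)$ in $L^2$. The truncated path factorizes across that edge. So \eqref{cut}, with $H=\bG$, bounds the inner product by $Cn^{-1/2}(\log n)^m+o(1)$.

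It follows that, for fixed $m\ge2$,
\[
v_m=\frac2{n-1}\binom{n-2}{m-2}\|k_1'\Gamma_{m-2}k_2\|_2^2+o(1).
\]
By (c) and \eqref{tail} we may sum over $m$. The sum is $2\E(k_1'Gk_2)^2/(n-1)+o(1)$, which is \eqref{var}.
\end{pf}

\begin{lemma}\label{L5}
For regular $f$, $\;n^{-1}\langle(f_s'G_{st}f_t)^2\rangle-n^{-1}\E(f_1'Gf_2)^2\to0$ in $L^1$.
\end{lemma}

\begin{pf}{Lemma \ref{L5}}
The variables $Q_{st}=f_s'G_{st}f_t/\sqrt n$ are bounded in $L^q$. Replacing $Q_{st}^2$ by $Q_{st}^2\wedge L^2$ therefore changes the average by $O(L^{2-q})$ in $L^1$. For fixed $L$, the variance of the truncated average is $\Cov(Q_{12}^2\wedge L^2,Q_{34}^2\wedge L^2)+o(1)$.

Let $H$ omit observations $1,\dots,4$. By \eqref{conc}, replacing $G_{12}$ and $G_{34}$ by $H$ changes $Q_{12}$ and $Q_{34}$ by $O(n^{-1/2})$ in $L^2$. The covariance is thus $\Var\Psi_L+o(1)$, where
\[
\Psi_L=\E\{n^{-1}(f_1'Hf_2)^2\wedge L^2\mid H\}.
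\]
We have $|\Psi_L-\Psi_\infty|\le CL^{2-q}\|H\|^q$ and $\Psi_\infty=n^{-1}\tr\{(H\,\E ff')^2\}$. Deleting one more observation turns $H$ into a matrix $\tilde H$ such that $\tilde H-H$ has rank one and norm at most $\|\tilde H\|$. This changes $\Psi_\infty$ by at most $C\|\tilde H\|^2/n$. The Efron--Stein inequality gives $\Var\Psi_\infty=O(1/n)$. Let $n\to\infty$ and then $L\to\infty$.
\end{pf}

\begin{pf}{Theorem \ref{T1}}
The bounds on $\theta$ and the upper bound on $V$ follow from Lemma~\ref{L1}. For a nonrandom $M\succeq0$, Jensen's inequality and Lemma~\ref{L1} give
\begin{equation}\label{lower}
\frac1n\,\E\tr(GMGM)\ge\frac1n\tr(\bG M\bG M)\ge\frac1C\Big(\frac{\tr M}n\Big)^2 .
\end{equation}
If the unit vector $u$ is orthogonal to $e_0$ and $a$, then $u'\psi=y\,u'x$, and (A) gives $P(|u'\psi|\le\eta^2)\le4K\eta$. So $\tr\Omega\ge(p-1)/C$ and $V\ge1/C$.

By \eqref{std},
\[
\hat\psi_t=\psi_t-\bar y(x_t-2y_ta)-\bar y^2a,\qquad\bar y=O_P(n^{-1/2}).
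\]
The functions $\psi$, $x-2ya$ and $a$ are regular after division by $\sqrt{1+R}$, and $\E(x-2ya)=e_0$. By Lemma~\ref{L4},
\begin{equation}\label{Uhat}
\hat U:=\sigma^{-2}\langle\phi_{st}\rangle=U(\psi,\psi)-2\bar y\,\gamma'\bG e_0+O_P\{(1+R)/n\}.
\end{equation}
The same expansion of $\hat\psi_t$, Minkowski's inequality for $\langle\cdot\rangle$ and Lemma~\ref{L5} give
\[
\hat V:=2n^{-1}\sigma^{-4}\langle\phi_{st}^2\rangle=V+o_P\{(1+R)^2\}.
\]
Moreover, $T_n=\sqrt{n-1}\,\hat U/\hat V^{1/2}$.

If $\sqrt nR$ is bounded, then $|\gamma|\to0$. So $\hat U=U(\psi,\psi)+o_P(n^{-1/2})$, the kernel \eqref{k1} tends to zero, and $\|\Xi_\psi-\Omega\|\to0$. Lemmas~\ref{L3} and~\ref{L4} yield $\sqrt n(\hat U-\theta)/\sqrt V\stackrel d\to\mathcal N(0,1)$. Since $\sqrt n\theta$ is bounded, the limit for $T_n$ follows.

If $\sqrt nR\to\infty$, then $\sqrt n\,\hat U/(1+R)=\sqrt n\,\theta/(1+R)+O_P(1)\to\infty$ in probability, while $\hat V/(1+R)^2=O_P(1)$.
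\end{pf}

\begin{pf}{Theorem \ref{T2}}
The bounds on $R^*$ follow from Lemma~\ref{L1}.

We first linearize $\hat\tau$. It is the average over $i=0,\dots,p$ of $U(f^{(i)},e_i)$, where $f^{(i)}(x)=(e_i'x)x$ is regular with mean $e_i$. In \eqref{km} the two ends are $e_i'(x-\bar\omega\bG x)\,x$ and $-\bar\omega(e_i'\bG x)\,x$, apart from a constant removed by $\Pi_m$. Averaging a path over $i$ gives an $O_P(1)$ quantity multiplied by
\[
(p+1)^{-1}\{x_1-\bar\omega(x_1)\bG x_1\}'\bG x_m=O_P(n^{-1/2}).
\]
The average is also bounded in $L^q$, so it tends to zero in $L^2$. Property (c) is preserved by averaging. Hence, by \eqref{k1},
\[
\hat\tau-\tau=\frac1n\sum_t\Big\{\frac{x_t'\bG x_t+\tr D(x_t)}{p+1}-\tau\Big\}+o_P(n^{-1/2}).
\]
Also, $\hat\sigma^2/\sigma^2=n^{-1}\sum_ty_t^2+O_P(1/n)$. Expanding the ratio \eqref{Rhat} gives
\[
\tau(\hat R-R^*)=(\hat U-\theta)-R^*(\hat\tau-\tau)-\theta(\hat\sigma^2/\sigma^2-1)+O_P\{(1+R)/n\}.
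\]
By \eqref{Uhat} and Lemma~\ref{L4}, $\sqrt n\,\tau(\hat R-R^*)/(1+R)$ differs by $o_P(1)$ from an admissible statistic. Its first kernel is $\Pi_1\ell/(1+R)$, and by \eqref{var} its variance is $\tau^2s_n^2/(1+R)^2+o(1)$. In particular $s_n\le C(1+R)$.

Next we bound $s_n$ from below. Since $\lambda=0$, the equation $G^{-1}G=I$ and the Sherman--Morrison formula give
\begin{equation}\label{ident}
\frac{n-2}n\,\E\{W_H(x)H\}=I,
\end{equation}
where $H$ is computed from $n-3$ observations independent of $x$. By \eqref{conc} and \eqref{omconc},
\begin{equation}\label{dyson}
\|(\E\bW)\bG-I\|\to0 .
\end{equation}
Write $\chi=\zeta x-y^2a$ with $\zeta=y-\bar\omega\,x'\bG\gamma$. By \eqref{dyson}, $\E\zeta x=a+o(\sqrt{1+R})$. Therefore $\E\zeta^2\ge|\E\zeta x|^2\ge(1+R)/2$, while $\E\zeta^4\le C(1+R)^2$.

If $|x|^2\le\eta p$, at least half of the coordinates of $\xi$ have square at most $2\eta$. By (A) and Markov's inequality, this event has probability at most $C\sqrt\eta$. For a small fixed $\eta$, the Cauchy--Schwarz inequality now gives $\E\zeta^2|x|^2\ge n(1+R)/C$. Thus
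\[
\tr\Xi\ge\tfrac12\E\zeta^2|x|^2-C(1+R)\ge n(1+R)/C,
\]
and \eqref{lower} gives $s_n\ge(1+R)/C$.

The first limit now follows from Lemma~\ref{L3}. For the second, note that
\[
A_n(\hat R)-A_n(R^*)=\frac{c_n(1-c_n)(\hat R-R^*)}{\{c_n+(1-c_n)\hat R\}\{c_n+(1-c_n)R^*\}} .
\]
The ratio of the two factors in the denominator tends to one in probability.
\end{pf}

\begin{pf}{Theorem \ref{T3}}
(i) Let $g_+$ be the largest eigenvalue of $\bG$, with unit eigenvector $u$. By \eqref{dyson}, $g_+\E\{\bar\omega(u'x)^2\}\to1$. We have $\bar\omega\ge(1+g_+|x|^2/n)^{-1}$, and $|x|^2/n\to c$ in probability. Hence $g_+/(1+cg_+)\le1+o(1)$, that is, $g_+\le(1-c)^{-1}+o(1)$. The reversed inequalities apply to the smallest eigenvalue.

(ii) Since $e_0'\gamma=0$, it suffices to show that the lower right $p\times p$ block of $\bG$ is within $O(n^{-q/4})$ of a multiple of $I_p$. For elliptical $X$ it is exactly such a multiple, by rotation invariance.

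In the other case we may rotate the coordinates so that $\xi=wz$. Then $\E|z_i|^{2q}\le K$. Partition the matrix $H$ in \eqref{ident} and define
\[
H=\begin{pmatrix}h_0&h'\\h&H_1\end{pmatrix},\qquad t=\frac{\E\tr H_1}n,\qquad\varepsilon=\frac{z'H_1z}n-t,\qquad\omega_0=\frac1{1+tw^2}.
\]
By Lemma~\ref{L1}, $1/C\le t\le C$. Lemma B.26 of Bai and Silverstein (2010) states that, for independent standardized coordinates with bounded moments of order $2q$ and a nonrandom matrix $N$,
\[
\E|z'Nz-\tr N|^q\le C\big[(\tr NN')^{q/2}+\tr\{(NN')^{q/2}\}\big].
\]
Deleting one observation changes $\tr H_1$ by at most the norm of the resulting inverse. So Burkholder's inequality gives $\E|\tr H_1-nt|^q\le Cn^{q/2}$. Together, these bounds yield $\E|\varepsilon|^q\le Cn^{-q/2}$.

The weight $\omega_H(x)$ differs from $\omega_1=\{1+w^2(t+\varepsilon)\}^{-1}$ by at most $|h_0+2wh'z|/n$, which is $O(1/n)$ in $L^2$. Furthermore,
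\[
\omega_1-\omega_0+w^2\omega_0^2\varepsilon=w^4\omega_0^2\omega_1\varepsilon^2 .
\]
This quantity is bounded both by $C\varepsilon^2$ and by $1+C|\varepsilon|$, hence by $C|\varepsilon|^{q/2}$. Therefore
\begin{equation}\label{omexp}
\|\omega_H(x)-\omega_0+w^2\omega_0^2\varepsilon\|_2\le Cn^{-q/4}.
\end{equation}

Let $u,v\in\mathbb R^p$ be unit vectors. The first row of \eqref{ident} and \eqref{omexp} give $\E\omega_0\,\E h'v=O(n^{-1/2})$. Since $\E\omega_0\ge(1+t)^{-1}$, \eqref{conc} shows that $\|h'v\|_2=O(n^{-1/2})$. The lower right block of \eqref{ident} reads
\[
\frac n{n-2}\,u'v=\E\{\omega_H(x)\,w\,(u'z)(h'v+w\,z'H_1v)\}.
\]
Insert \eqref{omexp}. By independence of the coordinates,
\[
\E(\varepsilon\,u'z\mid H)=O\Big(\frac{\|H\|}{\sqrt n}\Big),\qquad
\E(\varepsilon\,u'z\;z'H_1v\mid H)=\Big(\frac{\tr H_1}n-t\Big)u'H_1v+O\Big(\frac{\|H\|^2}n\Big).
\]
The first expression is multiplied by $h'v$. The mean of the main part of the second is the covariance of two variables with variances $O(1/n)$. So the terms linear in $\varepsilon$ contribute $O(1/n)$, and
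\[
\|\E(w^2\omega_0)\,\E H_1-I_p\|=O(n^{-q/4}).
\]
As $\|\E H_1\|\le C$, the scalar $\E(w^2\omega_0)$ is bounded away from zero. The claim follows from \eqref{conc}.
\end{pf}

\begin{pf}{Theorem \ref{T4}}
For the inverse $H$ computed from the whole sample, block inversion gives
\begin{equation}\label{RN}
\hat R_N+1=(1-c_n)\,(\hat\sigma^2/\sigma^2)\,a'Ha .
\end{equation}
By \eqref{conc}, $a'Ha=U(a,a)+O_P\{(1+R)/n\}$.

(i) By Theorem~\ref{T3}(i), $\bG=(1-c)^{-1}I+o(1)$, and $\bar\omega\to1-c$ in probability. For a unit vector $u$, we have $u'Du=-\Pi_1\E_H\{\omega_H(x)(x'Hu)^2\}$, with $H$ now as in \eqref{ident}. By \eqref{omconc}, the weight may be replaced by $1-c$. Next,
\[
\E_H(x'Hu)^2=\{x'(\E H)u\}^2+x'\Cov(Hu)x .
\]
By \eqref{conc}, $\|\Cov(Hu)\|=O(1/n)$, so the last term has variance $O(1/n)$ under normality. Hence $u'Du=-(1-c)^{-1}\Pi_1(u'x)^2+o(1)$ in $L^2$, uniformly in $u$. In particular, $(x'\bG x+\tr D)/(p+1)$ has vanishing variance. Up to a constant and $o(1+R)$ in $L^2$,
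\[
\ell/\tau=2\gamma'\psi-(\gamma'x)^2-Ry^2=(1+R)y^2-(a'x)^2 .
\]
The right-hand side has variance $4R(1+R)$.

Similarly, $\zeta=a'x+o(\sqrt{1+R})$ in $L^4$. So $\Xi/(1+R)$ is the sum of $I$, a matrix of bounded rank and norm, and a matrix of norm $o(1)$. The lower right block of $G/n$ is the inverse of a $W_p(n-3,I)$ Wishart matrix. Its second moments give $n^{-1}\E\tr G^2\to c/(1-c)^3$. Therefore
\[
s_n^2=4R(1+R)+\frac{2c}{1-c}(1+R)^2+o\{(1+R)^2\}.
\]
Together with Theorem~\ref{T3}, this gives $B_n^*/B_n\to1$.

Now apply Lemma~\ref{L4} to \eqref{RN}. The centre of $\hat R_N$ is $R+O\{(1+R)/n\}$, because $a'\bG a=(1+R)n/(n-p-4)$. Up to $o(1+R)$, the first kernel is again $\Pi_1\{(1+R)y^2-(a'x)^2\}$. In \eqref{km}, both ends equal $-(a'x)x$ for $U(a,a)$ and $(a'x)x$ for $U(\psi,\psi)$, up to constants and vectors of mean square length $o\{n(1+R)\}$. By \eqref{transfer}, such vectors are negligible. Since $\tau^{-1}\to1-c$, all kernels of the two estimators agree asymptotically. By (c), $\hat R-\hat R_N=o_P\{(1+R)/\sqrt n\}$.

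If $\sqrt nR\to h$, then $\sqrt n\theta\to h/(1-c)$ and $V\to2c/(1-c)^3$. The two limiting powers follow from \eqref{power} and \eqref{old}.

(ii) Here $\xi=wz$, where $z$ is standard normal and $w^2$ has a fixed nondegenerate law with mean one. The lower right block of $\bG$ is $gI_p$ with $1/C\le g\le C$. By \eqref{dyson}, every limit point of $g$ satisfies $\E\{gw^2/(1+cgw^2)\}=1$. The strict form of Jensen's inequality gives $g/(1+cg)>1$, that is, $(1-c)g>1$. Under $H_0$, \eqref{RN} and \eqref{conc} give $\hat R_N=(1-c)g-1+o_P(1)$. Hence $\sqrt nA_n(\hat R_N)\to\infty$ in probability. The statement about $T_n$ follows from Theorem~\ref{T1}.
\end{pf}

\end{document}
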